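# Relative Entropies of Higher Order and the Convergence of Exchangeable Arrays under Incomplete and Conflicting Information

Claude

*Autonomous unpublished manuscript*

## Abstract

When the average properties of a large sample contradict every distribution in the support of the prior, Bayesian conditioning leads to a minimum relative entropy problem. We find the form this principle takes for relational data: jointly exchangeable arrays of a fixed dimension $r$, with entries in a compact metric space, under an arbitrary prior.

Conflicts turn out to have an integer order. Except at $r+1$ critical thresholds, the probability that a continuous function of the empirical distribution exceeds a threshold is eventually bounded away from zero, is eventually zero, or is $\exp(-\Theta(n^j))$ for some $j\in\{1,\ldots,r\}$. At each of these speeds we prove a large deviation principle. Its rate is a relative entropy of order $j$, measured from a set obtained by enlarging the support of the prior $j-1$ times.

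Under a regularity condition on the conditioning set, the empirical distribution concentrates on the minimizers of this rate. For a Baire generic statistic, any conflict that can occur is regular and has a single limit, and if its order is one the posterior has a degenerate limit as well. At order two the posterior can remain equal to the prior although the minimizer is unique.

## 1 Introduction

Suppose that a large population is to be described from a few of its aggregate properties. Jaynes [1957] proposed the description of maximum entropy, and the conditional limit theorems of Vasicek [1980], Van Campenhout and Cover [1981] and Csiszár [1984] justify that choice when the population is sampled from a known distribution. Ben-Tal, Brown and Smith [1988] allowed the sampled distribution, or superpopulation, to be unknown. On a finite set of outcomes they took a prior with support $\Omega$ and conditioned the empirical distribution to lie in a set $\Lambda$ disjoint from $\Omega$. Under uniqueness assumptions, the empirical and posterior distributions then converge to the pair $(v^*,p^*)$ minimizing the relative entropy $I(v,p)$ on $\Lambda\times\Omega$. Only the support of the prior matters. For later developments see Dinwoodie and Zabell [1992] and Grendár and Judge [2009].

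Much aggregate information concerns relations among individuals, as in networks, rankings and group interactions. Superpopulations for such data are described by the theorem of Aldous [1981] and Hoover [1979], which attaches hidden variables to individuals, pairs, triples, and so on. An unexpected population can then be blamed on any of these levels. We ask which level takes the blame, what the population looks like as a result, and whether the support of the prior still determines the answer.

The closest earlier results concern a known superpopulation. Chatterjee and Varadhan [2011] treated the binomial random graph, and Borgs et al. [2020] treated block models. Hypergraphs with independent edges were studied by Cook, Dembo and Pham [2021] and by Alvarado, Ramon and Wang [2024]. For a graph sampled from a fixed graphon, Grebík and Pikhurko [2023] showed that only the speeds $n$ and $n^2$ matter. They found the rate at speed $n$ in general, and at speed $n^2$ for step graphons. Our results apply to every dimension $r$ and every prior. They cover the remaining graphon case, and also the speeds $n^j$ with $1<j<r$, which have no counterpart for graphs.

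Section 2 defines a relative entropy $I_j$ for each order $j$, and a chain $\Omega=\Omega_0\subset\Omega_1\subset\cdots\subset\Omega_r$ determined by $\Omega$. The order of a conflict is the first $j$ for which $\Lambda$ meets $\Omega_j$. In section 3 we prove that $I_j(\cdot,\Omega_{j-1})$ is the large deviation rate at speed $\binom nj$ (Theorem 3.7), and that no other speed occurs away from critical thresholds (Corollary 3.8). Section 4 shows that generic conflicts are regular and have a unique minimizing population. Section 5 contains the convergence results. For a regular conflict of order $j$, the problem to solve is the minimization of $I_j$ on $\Lambda\times\Omega_{j-1}$ (Theorems 5.1 and 5.2, and Corollary 5.3). Section 6 discusses the consequences for inference.

Several devices are borrowed. Reducing a rare event to a product measure is the theme of nonlinear large deviations (Chatterjee and Dembo [2016]). We make the reduction by revealing a small random set of variables, following Montanari [2008], Raghavendra and Tan [2012], and Jain, Koehler and Risteski [2019]. Density points are used as in the removal lemma of Elek and Szegedy [2012]. The appendix uses the repeated Cauchy–Schwarz argument of Gowers [2007], and section 4 adapts an idea of Stechkin [1963] on nearest points.

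## 2 The Probability Model

Fix $r\ge1$ and a compact metric space $A$, and write $[n]=\{1,\ldots,n\}$. An *array* is a family $x=(x_{i_1\ldots i_r})$ of points of $A$ indexed by $\mathbb N^r$. Repeated indices are allowed, so attributes of fewer than $r$ individuals can be recorded. For a map $\sigma$ from $[k]$ or $\mathbb N$ into $\mathbb N$, let $x\circ\sigma$ have entries $x_{\sigma(i_1)\ldots\sigma(i_r)}$. The restrictions of an array $x$ and of a law $\mu$ to $[k]^r$ are written $x|_k$ and $\mu|_k$.

Let $\mathcal E$ be the compact convex set of laws of arrays that are invariant under permutations of the individuals, with the weak topology. Let $S\subset\mathcal E$ be the closed set of *dissociated* laws, under which disjoint sets of individuals carry independent subarrays. For $r=1$, $S$ is the set of i.i.d. laws. For simple graphs it is the space of graphons with the cut topology (Diaconis and Janson [2008]). Interiors of subsets of $S$ are taken in $S$.

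Choose continuous functions $\phi_k:A^{[k]^r}\to[0,1]$, $k\ge1$, whose integrals determine laws. Then
$$d(\mu,\mu')=\sum_{k\ge1}4^{-k}|\mu(\phi_k)-\mu'(\phi_k)|$$
metrizes $\mathcal E$.

The prior $\mathcal P$ is any Borel probability measure on $S$, and $\Omega$ is its support. A superpopulation $P$ is drawn from $\mathcal P$, and an array $X$ is drawn from $P$. The *empirical distribution* $V^n\in S$ is the law, given $X$, of $X\circ\sigma$, where $\sigma(1),\sigma(2),\ldots$ are independent and uniform on $[n]$. Thus
$$V^n(\phi_k)=n^{-k}\sum_{\sigma:[k]\to[n]}\phi_k(X\circ\sigma). \tag{1}$$
At most a fraction $k^2/n$ of these maps fail to be injective, and $\sum k^24^{-k}<1$. Hence two laws given by averages of the form (1), with terms in $[0,1]$ that agree for injective $\sigma$, are within distance $1/n$. We call this the *collision bound*.

**Latent variables.** Let $\xi=(\xi_B)$ be independent uniform variables on $[0,1]$, indexed by the finite sets $B\subset\mathbb N$. We call $|B|$ the *level* of $\xi_B$, and let $\mathcal F_j$ be generated by the levels $0,\ldots,j$. A *rule* is a measurable map $F$ from such families to arrays with two properties:

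- It is *local*: the entry with indices $i_1,\ldots,i_r$ depends only on the $\xi_B$ with $B\subset\{i_1,\ldots,i_r\}$.
- It is *equivariant*: it commutes with injective relabelings of the individuals.

The Aldous–Hoover theorem says that every law in $\mathcal E$ is the law of $F(\xi)$ for some rule, and that for a law in $S$ the rule can be chosen free of $\xi_\emptyset$ (Kallenberg [2005], Theorem 7.22 and Lemma 7.35).

We therefore take $X=F(\xi)$, and define the *latent populations*
$$V^n_j=\mathbb E[V^n\mid\mathcal F_j]\in\mathcal E,\qquad 0\le j\le r.$$
Then $V^n_r=V^n$. By Lemma 3.1 below, $V^n$ converges in probability both to $P$ and to the law of $X$ given $\xi_\emptyset$. These may thus be identified, and $d(V_0^n,P)\le1/n$. For a graph, $V_1^n$ describes the same $n$ individuals with their ties drawn afresh.

**Relative entropy of order $j$.** Ordinary relative entropy is denoted by $I$. For $1\le j\le r$, a *tilt of order $j$* is an equivariant family of functions $\rho_B\ge0$, $|B|=j$, such that $\rho_B$ depends only on the $\xi_C$ with $\emptyset\ne C\subset B$, and
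$$\mathbb E[\rho_B\mid\mathcal F_{j-1}]=1.$$
A tilt changes the law of $\xi$ as follows. Given the lower levels, the variables of level $j$ are independent with densities $\rho_B$. All other levels are drawn as before.

A rule $F$ free of $\xi_\emptyset$, together with a tilt, produces two laws in $S$: the law $p$ of $F(\xi)$ before the change, and its law $v$ afterwards. Explicitly, for bounded measurable $\phi$,
$$v|_k(\phi)=\mathbb E\Big[\phi(F(\xi)|_k)\prod_{B\subset[k],\,|B|=j}\rho_B\Big]. \tag{2}$$
Define
$$I_j(v,p)=\inf\ \mathbb E[\rho_{[j]}\log\rho_{[j]}],$$
over all rules and tilts of order $j$ that produce $(v,p)$, with $\inf\emptyset=\infty$. A set in either argument indicates an infimum over that set.

The function $I_j$ does not involve the prior. Appendix I shows that it is jointly lower semicontinuous, that it vanishes exactly when $v=p$, and that $I_1$ is the usual relative entropy when $r=1$.

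**The order of a conflict.** Put
$$\Omega_0=\Omega,\qquad \Omega_j=\text{closure of }\{v\in S: I_j(v,\Omega_{j-1})<\infty\},\quad 1\le j\le r. \tag{3}$$
A closed set $\Lambda\subset S$ is a *conflict of order $j$* if it meets $\Omega_j$ but not $\Omega_{j-1}$. Its entropy problem is
$$(P_j)\qquad I^*=\min\{I_j(v,p): v\in\Lambda,\ p\in\Omega_{j-1}\}.$$
By compactness the minimum is attained and $I^*>0$. The conflict is *regular* if $I_j(\Lambda^\circ,\Omega_{j-1})=I^*<\infty$.

## 3 Large-Deviation Results

The main result of this section is Theorem 3.7. Its proof rests on two facts. A rare event can be produced by independent changes of the latent variables (Lemma 3.4), and such changes in one finite population can be copied to all large populations (Lemma 3.2).

We write $D(Q)$ for the relative entropy of a law or density $Q$ with respect to the uniform law on a cube. We shall use the standard inequality
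$$\log\mu(E)\ge-\frac{I(Q,\mu)+\log2}{Q(E)}, \tag{4}$$
which follows by applying data processing to the indicator of $E$.

**Lemma 3.1** *For $\epsilon>0$ there are $C,c>0$, depending only on $\epsilon$ and $r$, such that for $0\le j\le r$,*
$$\Pr(d(V^n,V^n_j)>\epsilon\mid\mathcal F_j)\le Ce^{-cn^{j+1}}.$$
*This holds for every value of the conditioning variables, and also when the latent variables are independent with arbitrary laws.*

**Proof:** A change in $\xi_B$ affects only those terms of (1) for which $B\subset\sigma([k])$. It therefore changes $V^n(\phi_k)$ by at most $(k/n)^{|B|}$. Summed over $B\subset[n]$ with $j<|B|\le r$, the squares of these bounds total at most $rk^{2r}n^{-j-1}$. The bounded differences inequality (McDiarmid [1989]) gives
$$\Pr\big(|V^n(\phi_k)-V_j^n(\phi_k)|>\epsilon\mid\mathcal F_j\big)\le2\exp\{-2\epsilon^2n^{j+1}/(rk^{2r})\}.$$
Sum over $k\le k_0$, where $4^{-k_0}<\epsilon$. ∎

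A *configuration below level $j$* on $[k]$ is a value $z$ of $(\xi_B:B\subset[k],|B|<j)$. Let $q=(q_B)$ be probability densities on $[0,1]$, indexed by the $j$-subsets of $[k]$. Let $W(z,q)\in\mathcal E$ be the mean of $V^k$ when the lower levels equal $z$ and the other variables are independent, with densities $q_B$ at level $j$ and uniform above it. Put
$$H(q)=\binom kj^{-1}\sum_BD(q_B).$$
In particular $W(z,1)$ is the value of $V^k_{j-1}$ at $z$.

**Lemma 3.2** *Let $1\le j\le r+1$ and $k>r$. Almost every configuration $z$ below level $j$ on $[k]$ has the following property. For every $q$ with $H(q)<\infty$ there is a $C$ such that, as $n\to\infty$,*
$$\log\Pr\big(d(V^n,W(z,q))<2/k\big)\ge-(1+o(1))\binom njH(q)-Cn^{j-1}.$$

We call such configurations *admissible*.

**Proof:** Write $V^k(\phi_l)=g_l(z,\eta)$, where $\eta$ lists the remaining latent variables on $[k]$. By the theorems of Lebesgue and Fubini, almost every $z$ is, for almost every $\eta$, a Lebesgue point of all the functions $g_l(\cdot,\eta)$. Fix such a $z$ in the interior of its cube, and fix $q$.

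Let $Z$ be uniform on the cube of side $\delta$ centered at $z$. The law of $\eta$ under $q$ is absolutely continuous, so dominated convergence gives $\mathbb E\,d(W(Z,q),W(z,q))\to0$ as $\delta\to0$. By Jensen's inequality we can fix $\delta$, and a set $U$ of positive measure, such that
$$W_u=\mathbb E[W(Z,q)\mid Z_\emptyset=u]$$
is within $1/(2k)$ of $W(z,q)$ for every $u\in U$.

Let $\tau:[n]\to[k]$ be reduction modulo $k$. Define a product law $Q_n$ for the latent variables on $[n]$ as follows:

- $\xi_\emptyset$ is uniform on $U$.
- If $\tau$ is injective on $B$ and $0<|B|<j$, then $\xi_B$ has the law of $Z_{\tau(B)}$.
- If $\tau$ is injective on $B$ and $|B|=j$, then $\xi_B$ has density $q_{\tau(B)}$.
- All other variables are uniform.

Since $\binom kj\le k^j/j!$,
$$D(Q_n)\le C'n^{j-1}+\lceil n/k\rceil^j\binom kjH(q)\le C'n^{j-1}+(1+o(1))\binom njH(q).$$

Condition on $\xi_\emptyset=u\in U$, and let $\sigma:[l]\to[n]$. If $\tau\circ\sigma$ is injective, equivariance shows that the $Q_n$-mean of $\phi_l(X\circ\sigma)$ is the term of $W_u(\phi_l)$ indexed by $\tau\circ\sigma$. For uniform $\sigma$, the law of $\tau\circ\sigma$ is within $lk/n$ of uniform in total variation. By the collision bound, the conditional mean of $V^n$ is therefore within $1/k+O(1/n)$ of $W_u$, uniformly in $u$. Lemma 3.1 now gives $Q_n(d(V^n,W(z,q))<2/k)\to1$. Apply (4). ∎

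For $0\le j\le r$, let $\Gamma_j$ be the set of all subsequential limits of $W(z_k,1)$ as $k\to\infty$, where $z_k$ is admissible below level $j+1$ on $[k]$. This set is closed. It will turn out to be $\Omega_j$.

**Lemma 3.3** *Let $0\le j\le r$.*

*(a) If $N$ is a neighborhood of a point of $\Gamma_j$, then $\Pr(V^n\in N)\ge e^{-Cn^j}$ for some $C$ and all large $n$.*

*(b) If $\Lambda$ is closed and misses $\Gamma_j$, then $\Pr(V^n\in\Lambda)\le e^{-cn^{j+1}}$ for some $c>0$ and all large $n$. For $j=r$ the probability is eventually zero.*

*(c) $\Gamma_j\subset S$ and $\Gamma_0=\Omega$.*

**Proof:** For (a), choose an admissible $z_k$ such that the ball of radius $2/k$ about $W(z_k,1)$ lies in $N$, and use Lemma 3.2 with $q=1$.

For (b), compactness shows that the supremum of $d(W(z_n,1),\Gamma_j)$ over admissible $z_n$ tends to zero. So for large $n$, $V^n_j$ is almost surely at least a fixed positive distance from $\Lambda$. Use Lemma 3.1, or the identity $V_r^n=V^n$.

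Since $V^n\in S$, part (a) gives $\Gamma_j\subset S$. The law of $V^n$ converges to $\mathcal P$, so (a) and (b) with $j=0$ identify $\Gamma_0$ with the support of $\mathcal P$. ∎

**Lemma 3.4** *Let $1\le j\le r$, $c\ge0$ and $\epsilon>0$. There is an $N$, depending only on $c,\epsilon,r$, with the following property. Suppose that $n\ge N$, that $z$ is a configuration below level $j$ on $[n]$, and that a Borel set $G$ satisfies*
$$\Pr(V^n\in G\mid z)\ge e^{-c\binom nj}.$$
*Then there is a $q$ with $H(q)\le c+\epsilon$ and $d(W(z,q),G)\le\epsilon$.*

**Proof:** Let $Y=(Y_B)$ be the variables of level $j$ on $[n]$, and let $\Phi(Y)$ be the value of $V^n_j$ at $(z,Y)$. By Lemma 3.1, the set $\{Y:d(\Phi(Y),G)\le\epsilon/2\}$ has measure at least $\frac12e^{-c\binom nj}$ for large $n$. From now on let $Y$ have the uniform law $Q$ on this set. For large $n$,
$$D(Q)\le(c+\epsilon/2)\binom nj.$$

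For $M\subset[n]$ put $Y^M=(Y_B:B\cap M\ne\emptyset)$. If $B\cap M=\emptyset$, let $q^M_B$ be the conditional density of $Y_B$ given $Y^M$. Otherwise let $q_B^M=1$. The chain rule, and the superadditivity of relative entropy with respect to a product measure, give
$$\mathbb E\sum_BD(q^M_B)\le D(Q). \tag{5}$$

Let $h(m)$ be the average of $\mathbb E D(q_B^M)$ over disjoint pairs $(B,M)$ with $|M|=m$. By convexity, $h$ is nondecreasing. Fix integers $k\ge j$ and $L\ge1$. By (5), $h(2kL)\le c+\epsilon$ for large $n$. Hence some $m\le2k(L-1)$ satisfies
$$h(m+2k)-h(m)\le(c+\epsilon)/L.$$

Choose disjoint sets $M$ and $K$ of sizes $m$ and $2k$ uniformly at random, independently of $Y$. If $B\subset K$, every other $j$-subset of $K$ meets $K\setminus B$. So the mutual information, given $Y^M$, between $Y_B$ and the other variables of level $j$ in $K$ is at most
$$\mathbb E D\big(q_B^{M\cup(K\setminus B)}\big)-\mathbb E D(q_B^M).$$
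The average of this difference over $M,K,B$ is $h(m+2k-j)-h(m)\le(c+\epsilon)/L$. Now apply the chain rule, then the inequalities of Pinsker and Jensen. The mean $L^1$ distance between the conditional density of $(Y_B)_{B\subset K}$ given $Y^M$ and the product $\prod_{B\subset K}q^M_B$ is at most
$$\gamma=\Big(2\binom{2k}j\frac{c+\epsilon}L\Big)^{1/2}.$$

For $l\le k$ and $\sigma:[l]\to[n]$, let $\psi_\sigma$ be $\mathbb E[\phi_l(X\circ\sigma)\mid z,Y]$ minus its mean under the product law $q^M$. Then $|\psi_\sigma|\le1$, and
$$\Phi(Y)(\phi_l)-W(z,q^M)(\phi_l)=n^{-l}\sum_\sigma\psi_\sigma. \tag{6}$$
For all but a fraction $O(1/n)$ of the pairs $\sigma,\sigma'$, both maps are injective and their ranges are disjoint from each other and from $M$. For such a pair, $\psi_\sigma\psi_{\sigma'}$ has mean zero under $q^M$. Completing the two ranges at random to a set $K$, we see that the second moment of (6) is at most $\gamma+O(1/n)$. Therefore
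$$\mathbb E\,d(\Phi(Y),W(z,q^M))\le(\gamma+O(1/n))^{1/2}+4^{-k}.$$

Choose $k$, then $L$, then $N$, so that this distance exceeds $\epsilon/2$ with probability less than $\epsilon/(2c+2\epsilon)$. By (5) and Markov's inequality, $H(q^M)\le c+\epsilon$ with probability at least $\epsilon/(2c+2\epsilon)$. Some realization of $q^M$ thus has both required properties. ∎

**Lemma 3.5** *Let $1\le j\le r$, $c\ge0$ and $\epsilon>0$. There is an $N$, depending only on $c,\epsilon,r$, with the following property. If for a single $k\ge N$ the inequality $\Pr(V^k\in G\mid\mathcal F_{j-1})\ge e^{-c\binom kj}$ holds with positive probability, then*
$$\liminf_{n\to\infty}\binom nj^{-1}\log\Pr(d(V^n,G)\le2\epsilon)\ge-c-\epsilon.$$

**Proof:** Take $N$ from Lemma 3.4, increased to exceed $r$ and $2/\epsilon$. The inequality holds at some admissible $z$. Apply Lemma 3.4 to $z$, and then Lemma 3.2. ∎

**Lemma 3.6** *Let $1\le j\le r$ and $n\ge j$. For every configuration $z$ below level $j$ on $[n]$ and every $q$, there are $v,p\in S$ with*
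$$d(v,W(z,q))\le1/n,\qquad d(p,W(z,1))\le1/n,\qquad I_j(v,p)\le H(q).$$

**Proof:** Split the latent variable of each individual $i\in\mathbb N$ into a uniform label $\tau(i)\in[n]$ and an independent uniform variable, again called $\xi_{\{i\}}$. Put $\tilde\xi_B=z_{\tau(B)}$ for $|B|<j$ and $\tilde\xi_B=\xi_B$ otherwise. Then $F(\tilde\xi)$ defines a rule free of $\xi_\emptyset$.

For $|B|=j$, put $\rho_B=q_{\tau(B)}(\xi_B)$ if $\tau$ is injective on $B$, and $\rho_B=1$ otherwise. This is a tilt of order $j$ that leaves the law of the labels unchanged. Its cost is $j!\binom njn^{-j}H(q)\le H(q)$. The collision bound gives the two distance estimates for the pair $(v,p)$ that it produces. ∎

**Theorem 3.7 (Large Deviations of Every Order)** *Let $\mathcal P$ be any prior with support $\Omega$, and let $1\le j\le r$. For every Borel set $\Lambda\subset S$,*
$$-I_j(\Lambda^\circ,\Omega_{j-1})\le\liminf_{n\to\infty}\frac{\log\Pr(V^n\in\Lambda)}{\binom nj}\le\limsup_{n\to\infty}\frac{\log\Pr(V^n\in\Lambda)}{\binom nj}\le-I_j(\bar\Lambda,\Omega_{j-1}).$$
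*For every closed $C\subset S\times\mathcal E$,*
$$\limsup_{n\to\infty}\frac{\log\Pr((V^n,V^n_{j-1})\in C)}{\binom nj}\le-\inf\{I_j(v,p):(v,p)\in C,\ p\in\Omega_{j-1}\}. \tag{7}$$
*Moreover $\Gamma_j=\Omega_j$.*

**Proof:** We first prove the bounds with $\Gamma_{j-1}$ in place of $\Omega_{j-1}$.

*Upper bound.* Suppose the left side of (7) exceeds $-c$. For infinitely many $n$ there is then an admissible $z_n$ below level $j$ with
$$\Pr(V^n\in G_n\mid z_n)\ge e^{-c\binom nj},\qquad G_n=\{v:(v,W(z_n,1))\in C\}.$$
Lemmas 3.4 and 3.6 give pairs $(v_n,p_n)$ whose distance from $C$ tends to zero, with $d(p_n,W(z_n,1))\le1/n$ and $I_j(v_n,p_n)\le c+o(1)$. A limit point $(v,p)$ lies in $C$ and has $p\in\Gamma_{j-1}$. Lower semicontinuity gives $I_j(v,p)\le c$. This proves (7), and the choice $C=\bar\Lambda\times\mathcal E$ gives the upper bound for $\Lambda$.

*Lower bound.* Let $v\in\Lambda^\circ$, $p\in\Gamma_{j-1}$ and $I_j(v,p)<c$. The rule that links $p$ to $v$ need not be related to $F$, so we pass through a finite population. Choose $\epsilon$ so that the closed ball in $S$ of radius $3\epsilon$ about $v$ lies in $\Lambda$. Let $G$ be the open ball of radius $\epsilon$, and let $O_k\subset A^{[k]^r}$ be the open set of arrays whose empirical distribution lies in $G$.

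Lemma 3.1, applied to the superpopulation $v$, gives $v|_k(O_k)\to1$. By (4) and Appendix I(a), we can fix $k$, as large as Lemma 3.5 requires, and $\delta>0$ such that
$$p|_k(O_k)>\beta+\delta,\qquad\text{where }\beta=e^{-c\binom kj}.$$
The set $\{\mu\in\mathcal E:\mu|_k(O_k)>\beta+\delta\}$ is an open neighborhood of $p$. By Lemma 3.3(a), $V^n$ falls in any small ball about $p$ with probability at least $e^{-O(n^{j-1})}$. By Lemma 3.1, it is a fixed distance or more from $V^n_{j-1}$ with probability at most $C'e^{-c'n^j}$. So for large $n$, with positive probability,
$$\beta+\delta<V^n_{j-1}|_k(O_k)=n^{-k}\sum_{\sigma:[k]\to[n]}\Pr(X\circ\sigma\in O_k\mid\mathcal F_{j-1}).$$
Once $k^2/n<\delta$, the term of some injective $\sigma$ exceeds $\beta$ with positive probability. By equivariance, the same is true of $\Pr(V^k\in G\mid\mathcal F_{j-1})$. Lemma 3.5 now gives the lower bound $-c-\epsilon$ for $\Lambda$. Let $\epsilon\to0$ and optimize over $c$, $v$ and $p$.

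*Identification of $\Gamma_j$.* If $v\notin\Gamma_j$, then Lemma 3.3(b) and the lower bound force $I_j(v,\Gamma_{j-1})=\infty$. If $v\in\Gamma_j$, then by Lemma 3.3(a) and the upper bound, every closed neighborhood of $v$ contains a point where $I_j(\cdot,\Gamma_{j-1})$ is finite. The sets $\Gamma_j$ therefore obey the recursion (3). Since $\Gamma_0=\Omega$, induction completes the proof. ∎

Theorem 3.7 says that at speed $\binom nj$ the levels below $j$ can be rearranged at no cost, and the levels above $j$ cannot be moved. The laws available at no cost are exactly those in $\Omega_{j-1}$.

**Corollary 3.8 (Integer Orders)** *Let $T:S\to\mathbb R$ be continuous, and put $t_j=\max_{\Omega_j}T$. For large $n$, the probability $\Pr(T(V^n)\ge t)$ is bounded away from zero if $t<t_0$, is zero if $t>t_r$, and is $\exp(-\Theta(n^j))$ if $t_{j-1}<t<t_j$. For all but countably many $t\in(t_{j-1},t_j)$, the set $\{T\ge t\}$ is a regular conflict of order $j$.*

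**Proof:** The three estimates follow from Lemma 3.3, since $\Gamma_j=\Omega_j$. The function $t\mapsto I_j(\{T\ge t\},\Omega_{j-1})$ is nondecreasing, and by (3) it is finite for $t<t_j$. At each point of continuity it equals $I_j(\{T>t\},\Omega_{j-1})$, which gives regularity. ∎

The upper bound also holds uniformly over all priors.

**Corollary 3.9** *Let $N$ be as in Lemma 3.5. For every prior and every Borel set $\Lambda$ with $I_j(\{v:d(v,\Lambda)\le2\epsilon\},\Omega_{j-1})>c+\epsilon$,*
$$\Pr(V^n\in\Lambda)<e^{-c\binom nj}\qquad\text{for all }n\ge N.$$

**Proof:** Otherwise Lemma 3.5 would contradict the upper bound of Theorem 3.7. ∎

**Example 1** All orders can occur for one statistic. Let $r=3$ and $0<a,b,c<1$. Individuals are active with probability $a$, and pairs are linked with probability $b$. Three distinct individuals who are active and pairwise linked form a team with probability $c$. All choices are independent, and only the teams are recorded. Let $T$ be the density of teams.

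The essential supremum of $T(V^n_j)$ is reached when all choices of levels $1,\ldots,j$ succeed. Hence
$$(t_0,t_1,t_2,t_3)=(a^3b^3c,\ b^3c,\ c,\ 1).$$
As the reported density rises, the speed passes from $n$ to $n^2$ to $n^3$. ∎

**Example 2** The critical thresholds must be excluded. Fix any real $\gamma>1$. Give the individuals independent colors, color $l\ge1$ having probability $w_l$ proportional to $\exp(-l^{\gamma-1})$. Let $X_{ii'}=0$ if $i\ne i'$ have the same color, and $X_{ii'}=1$ otherwise. With $T(v)=v(X_{12}=1)$, the event $T(V^n)\ge1$ says that all $n$ colors differ. Its probability lies between
$$\prod_{l\le n}w_l\qquad\text{and}\qquad n!\prod_{l\le n}\sum_{m\ge l}w_m.$$
Both bounds are $\exp\{-(1+o(1))n^\gamma/\gamma\}$. ∎

## 4 Uniqueness of the Relative Entropy Minimizers

Ben-Tal, Brown and Smith obtain uniqueness from convexity, which is not available for problem $(P_j)$. We show instead that uniqueness holds for generic information, whatever the prior. Write $J(v)=I_j(v,\Omega_{j-1})$. This function is lower semicontinuous, and the infimum defining it is attained.

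**Lemma 4.1** *For all $v,p\in S$, $I_1(v,p)=\lim_{k\to\infty}I(v|_k,p|_k)/k$.*

**Proof:** By Appendix I(a), no term of the sequence exceeds $I_1(v,p)$. Let $N$ be a closed ball about $v$. Under $v$, the event $V^k\in N$ has probability tending to one. Inequality (4), and Theorem 3.7 for the prior concentrated at $p$, give $\liminf I(v|_k,p|_k)/k\ge I_1(N,p)$. Shrink $N$ and use lower semicontinuity. ∎

Call $w\in S$ *good* if $J(w)<\infty$ and, when $j=1$, the function $I_1(w,\cdot)$ has a unique minimizer $p(w)$ on $\Omega$.

**Lemma 4.2** *If $0<J(v)<\infty$, then every neighborhood of $v$ contains a good $w$ with $J(w)<J(v)$.*

**Proof:** Choose $p\in\Omega_{j-1}$, a rule, and a tilt $\rho$ that attain $J(v)$, using Appendix I(b). For $0<s<1$, let $w$ be produced by the same rule and the tilt $1-s+s\rho$. Convexity of $x\log x$ gives $J(w)\le I_j(w,p)\le sJ(v)$. By (2), each $w(\phi_k)$ is a polynomial in $s$, so $w\to v$ as $s\to1$.

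It remains to prove uniqueness when $j=1$. We can generate $w|_k$ by placing each individual in a set $\chi$ independently with probability $s$, and applying $\rho$ only to the members of $\chi$. Let $w^\chi$ be the conditional law given $\chi$. For any $p'\in S$,
$$\mathbb E\,I(w^\chi,p'|_k)=I(w|_k,p'|_k)+m_k, \tag{8}$$
where $m_k\le k\log2$ is the mutual information between $\chi$ and the array.

For $p'=p$, the left side of (8) is at most $skJ(v)$ by data processing. For general $p'$, keep only the subarrays on $\chi$ and on its complement. They are independent under both laws, so with $l=|\chi|$ the left side is at least
$$\mathbb E\big[I(v|_l,p'|_l)+I(p|_{k-l},p'|_{k-l})\big].$$
Subtract the two instances of (8) and divide by $k$. Lemma 4.1 and Fatou's lemma yield
$$I_1(w,p')-I_1(w,p)\ge s\,[I_1(v,p')-J(v)]+(1-s)I_1(p,p').$$
The right side is positive for every $p'\in\Omega$ other than $p$. ∎

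**Theorem 4.3** *For every support $\Omega$ there is a dense $G_\delta$ set $\mathcal G\subset C(S)$, in the uniform norm, such that for $T\in\mathcal G$ the set $\Lambda=\{T\ge0\}$ satisfies one of the following.*

*(i) The interior of $\Lambda$ meets $\Omega$, so there is no conflict.*

*(ii) $\Lambda$ misses $\Omega_r$, so $V^n\in\Lambda$ has probability zero for large $n$.*

*(iii) $\Lambda$ is a regular conflict of some order $j$, and all solutions of $(P_j)$ have the same first component $v^*$. If $j=1$, the solution $(v^*,p^*)$ is unique.*

**Proof:** Consider the open sets $\{\max_\Omega T>0\}$, $\{\max_{\Omega_r}T<0\}$, and
$$\mathcal C_j=\{T:\max_{\Omega_{j-1}}T<0<\max_{\Omega_j}T\},\qquad1\le j\le r.$$
Their union is dense, as one sees by adding small constants to $T$. The first two give (i) and (ii). It suffices to prove (iii) on a dense $G_\delta$ subset of each $\mathcal C_j$.

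For good $w$ and $\delta>0$, let $Z(w,\delta)$ be the set of $v$ satisfying at least one of these conditions:

- $J(v)\le J(w)-\delta$.
- $J(v)\le J(w)$ and $d(v,w)\ge\delta$.
- $j=1$, and $I_1(v,p')\le J(w)$ for some $p'\in\Omega$ with $d(p',p(w))\ge\delta$.

This set is compact, is contained in $\{J\le J(w)\}$, and omits $w$. Let $\mathcal U_\delta$ consist of those $T\in\mathcal C_j$ for which some good $w$ has $T(w)>0$ and $T<0$ on $Z(w,\delta)$. Then $\mathcal U_\delta$ is open.

To see that it is dense, take $T\in\mathcal C_j$ and a small $\epsilon>0$. Let $v$ minimize $J$ on $\{T\ge0\}$. By (3) and the definition of $\mathcal C_j$, $0<J(v)<\infty$. Lemma 4.2 gives a good $w$ with $J(w)<J(v)$ and $T(w)>-\epsilon$. By the minimality of $v$, $T<0$ on $Z(w,\delta)$. Add to $T$ a continuous function with values in $[0,\epsilon]$ that equals $\epsilon$ at $w$ and vanishes on $Z(w,\delta)$. The sum lies in $\mathcal U_\delta$.

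Now let $T\in\mathcal U_\delta$, with corresponding $w$, and let $(v,p)$ solve $(P_j)$. Then $w\in\Lambda^\circ$, $J(v)=I^*\le J(w)$, and $v\notin Z(w,\delta)$. Hence $J(w)<I^*+\delta$ and $d(v,w)<\delta$. If $j=1$, also $d(p,p(w))<\delta$. So (iii) holds on $\bigcap_l\mathcal U_{1/l}$, which is dense in $\mathcal C_j$ by Baire's theorem. ∎

## 5 Convergence of the Posterior and Empirical Distributions

Let $\Lambda$ be a regular conflict of order $j$. Theorem 3.7 gives
$$\binom nj^{-1}\log\Pr(V^n\in\Lambda)\longrightarrow-I^*. \tag{9}$$
For large $n$ we can therefore define the posterior and sample distributions
$$\mathcal P^n=\Pr(P\in\cdot\mid V^n\in\Lambda),\qquad\mathcal V^n=\Pr(V^n\in\cdot\mid V^n\in\Lambda).$$

For a nonempty relatively open $U\subset\Omega$, let $\bar U_{j-1}$ be the set obtained by starting the recursion (3) from $\bar U$. Let $\Omega^*$ consist of those $p\in\Omega$ such that $I_j(\Lambda,\bar U_{j-1})=I^*$ for every relatively open $U$ containing $p$. This set depends only on $\Lambda$ and $\Omega$.

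**Theorem 5.1 (Posterior Convergence)** *Let $\mathcal P$ be any prior and $\Lambda$ a regular conflict of order $j$. For every open $N\supset\Omega^*$ there is a $c>0$ such that $\mathcal P^n(N)\ge1-e^{-cn^j}$ for large $n$. If $j=1$, then $\Omega^*$ is the set of second components of the solutions of $(P_1)$.*

**Proof:** Cover the compact set $\Omega\setminus N$ by finitely many nonempty relatively open sets $U$ with $I_j(\Lambda,\bar U_{j-1})>I^*$. The prior $\mathcal P(\cdot\mid U)$ has support $\bar U$. Theorem 3.7, applied to this prior, gives
$$\limsup_{n\to\infty}\binom nj^{-1}\log\Pr(P\in U,\ V^n\in\Lambda)<-I^*.$$
Sum over the cover and use (9). For $j=1$ we have $\bar U_0=\bar U$, and the description of $\Omega^*$ follows from compactness and lower semicontinuity. ∎

**Theorem 5.2 (Convergence of the Empirical Distribution)** *Let $\mathcal P$ be any prior and $\Lambda$ a regular conflict of order $j$. For every open $N\subset S\times\mathcal E$ containing the solutions of $(P_j)$, there is a $c>0$ such that for large $n$,*
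$$\Pr\big((V^n,V^n_{j-1})\in N\mid V^n\in\Lambda\big)\ge1-e^{-cn^j}.$$
*If all solutions have the same first component $v^*$, then $\mathcal V^n$ converges to the point mass at $v^*$. In that case, for each fixed $k$, the law of $X|_k$ given $V^n\in\Lambda$ converges weakly to $v^*|_k$.*

**Proof:** The set $C=(\Lambda\times\mathcal E)\setminus N$ is compact and contains no solution of $(P_j)$. By lower semicontinuity, the infimum in (7) exceeds $I^*$. Comparing (7) with (9) proves the first assertion, and the convergence of $\mathcal V^n$ follows.

The event $V^n\in\Lambda$ is invariant under permutations of $[n]$. So for continuous $\phi$ on $A^{[k]^r}$, the conditional means of $\phi(X|_k)$ and of $V^n(\phi)$ differ by $O(1/n)$. This proves the last assertion. ∎

Together with Theorem 4.3, these results give convergence for generic information without a separate hypothesis of regularity or uniqueness.

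**Corollary 5.3** *Let $\Omega$ be given, let $T\in\mathcal G$, and suppose that $\Lambda=\{T\ge0\}$ misses $\Omega$ and meets $\Omega_r$. There is a $v^*$ such that, for every prior with support $\Omega$, $\mathcal V^n$ converges to the point mass at $v^*$. If the conflict has order one, there is also a $p^*$ such that $\mathcal P^n$ converges to the point mass at $p^*$ for all these priors.* ∎

When $r=1$ every conflict has order one. If also $A$ is finite, $\Omega$ lies in the open simplex, and $\Lambda$ is a closed body in the open simplex, then regularity follows from the continuity of $I$. Theorems 5.1 and 5.2 thus contain the two convergence theorems of Ben-Tal, Brown and Smith.

At higher orders, $p^*$ is the limit of the latent population $V^n_{j-1}$ whenever it is unique. It need not belong to $\Omega$, and the posterior may learn nothing at all.

**Example 3** Let $r=2$ and $A=\{0,1,2\}$. Each individual is active with probability $1/2$. Two distinct active individuals are joined, giving the entry $1$, with probability $1/2$. An inactive individual is marked, giving the diagonal entry $2$, with probability $\theta$. All other entries are $0$. The parameter $\theta$ is determined by $P$, and may have any prior on $[0,1]$.

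Let $T(v)=v(X_{12}=1)$ and $\Lambda=\{T\ge3/4\}$. The law of $T(V^n)$ does not involve $\theta$, so $\mathcal P^n=\mathcal P$ whenever the posterior is defined.

Write $g_t$ for the law of the binomial random graph of density $t$, and $h$ for binary relative entropy. Since $\Omega_1=\Gamma_1$, we have $T\le1/2$ on $\Omega_1$, with equality exactly at $g_{1/2}$. By Appendix I(a), any $v\in\Lambda$ and $p\in\Omega_1$ satisfy
$$I_2(v,p)\ge h(T(v),T(p))\ge h(3/4,1/2).$$
Equality throughout forces $p=g_{1/2}$ and $T(v)=3/4$. It also gives $I(v|_k,p|_k)\le\binom k2h(3/4,1/2)$ for every $k$, which forces the edges of $v$ to be independent. Finally, $I_2(g_t,g_{1/2})=h(t,1/2)$ by Appendix I.

So $\Lambda$ is a regular conflict of order two with the unique solution $(g_{3/4},g_{1/2})$, and yet the posterior equals the prior. ∎

## 6 Discussion and Conclusion

Ben-Tal, Brown and Smith stressed that an inference under conflict depends on whether it concerns the population or the superpopulation. For relational data these are the two ends of a chain $V^n_0,V^n_1,\ldots,V^n_r$. A regular conflict of order $j$ is resolved at the link between $V^n_{j-1}$ and $V^n_j$. The lower levels move to a most favorable point of $\Omega_{j-1}$, level $j$ departs from that point with least relative entropy, and the higher levels behave typically. Two decision makers whose priors have the same support agree on the order and on the rate, and for generic information they agree on the limiting population.

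They need not agree about the superpopulation. In Example 3 the conclusion is that nearly every sampled individual was active, which says nothing about the inactive half of the superpopulation. For a conflict of order one this cannot be the generic outcome, by Corollary 5.3.

Some questions remain. Theorem 5.1 does not determine how the posterior is spread within $\Omega^*$, and Example 3 shows that this can depend on the prior. We have proved generic uniqueness of $p^*$ only at order one. We give no algorithm for $(P_j)$. Sparse models, whose law changes with $n$, are outside the model of section 2.

## Appendix I

**Properties of the Relative Entropy of Order $j$:**

(a) $I(v|_k,p|_k)\le\binom kjI_j(v,p)$ for $k\ge j$. Moreover $I_j(v,p)=0$ if and only if $v=p$.

(b) $I_j$ is lower semicontinuous on $S\times S$, and the infimum defining it is attained when finite.

(c) For $r=1$, $I_1(v,p)=I(v|_1,p|_1)$. For laws of simple graphs, $I_2(v,p)$ is the infimum of $\iint h(U(x,y),W(x,y))\,dx\,dy$ over graphons $U$ and $W$ generating $v$ and $p$, where $h$ is binary relative entropy.

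**Proof:**

(a) For a finite family $\mathcal H$ of $j$-sets, put $R_{\mathcal H}=\prod_{B\in\mathcal H}\rho_B$. Given $\mathcal F_{j-1}$, the factors are independent with mean one. Hence
$$\mathbb E R_{\mathcal H}=1,\qquad\mathbb E[R_{\mathcal H}\log R_{\mathcal H}]=|\mathcal H|\,\mathbb E[\rho_{[j]}\log\rho_{[j]}]. \tag{10}$$
The inequality follows from (2) and data processing. It shows that $I_j(v,p)=0$ implies $v=p$. The tilt $\rho=1$ gives the converse.

(b) Let $(v_l,p_l)\to(v,p)$ be produced by rules $F_l$ and tilts $\rho^l$ whose costs tend to $c<\infty$. Both claims follow if we produce $(v,p)$ at cost at most $c$.

Regard $(F_l(\xi),\rho^l)$ as a dissociated exchangeable array with entries in $A\times[0,\infty]$. To do so, record $\rho^l_B$ at every index whose set of entries is $B$, and record $1$ at the other indices. Along a subsequence these arrays converge in law to a dissociated exchangeable array $(X,\rho)$. Represent the limit by a rule free of $\xi_\emptyset$.

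The copies of each $\rho_B$ agree almost surely, and they are finite almost surely because $\mathbb E\rho_B^l=1$. Averaging the copies, and replacing an infinite value by $1$, makes $\rho_B$ a local and equivariant function of the set $B$. The array $X$ has law $p$, and Fatou's lemma gives $\mathbb E[\rho_{[j]}\log\rho_{[j]}]\le c$.

By (10), the products $R^l_{\mathcal H}$ are uniformly integrable for each $\mathcal H$. So (2) passes to the limit, and $\mathbb E R_{\mathcal H}=1$ for every $\mathcal H$. Expanding the product, we find that $\prod_{B\in\mathcal H}(\rho_B-1)$ is integrable and
$$\mathbb E\prod_{B\in\mathcal H}(\rho_B-1)=0\qquad\text{for }\mathcal H\ne\emptyset. \tag{11}$$

It remains to show that $\mathbb E[\rho_{[j]}\mid\mathcal F_{j-1}]=1$ in the new representation. For $a\in[j]$, let $f_a$ be a function, bounded by one in absolute value, of the latent variables on $[j]\setminus\{a\}$. Take new individuals $1',\ldots,j'$. Let $\mathcal H_s$ consist of the $2^s$ sets obtained from $[j]$ by replacing any of $1,\ldots,s$ by their primed versions. For $B\in\mathcal H_s$ and $a>s$, let $f_{a,B}$ be the corresponding copy of $f_a$ on $B\setminus\{a\}$. Put
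$$e_s=\mathbb E\prod_{B\in\mathcal H_s}\Big((\rho_B-1)\prod_{a>s}f_{a,B}\Big),\qquad0\le s\le j.$$

In $e_{s-1}$, the factors $f_{s,B}$ do not involve individual $s$. Let $Y$ be the product of all other factors, and let $Y'$ be its copy with $s'$ in place of $s$. Let $\mathcal A$ be generated by the latent variables involving neither $s$ nor $s'$. Given $\mathcal A$, the variables $Y$ and $Y'$ are independent and identically distributed, and $YY'$ is integrable. By the Cauchy–Schwarz inequality,
$$e_{s-1}^2\le\mathbb E\big[\mathbb E(Y\mid\mathcal A)^2\big]=\mathbb E[YY']=e_s.$$
By (11), $e_j=0$. Hence $e_0=\mathbb E[(\rho_{[j]}-1)f_1\cdots f_j]=0$. A monotone class argument shows that $\rho_{[j]}$ has conditional mean one given the variables of the proper subsets of $[j]$. By locality, this is the required identity.

(c) For $r=1$, part (a) gives one inequality. The tilt $\rho_{\{i\}}=(dv|_1/dp|_1)(X_i)$ gives the other.

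For graphs, a rule and a tilt define graphons
$$W=\mathbb E[X_{12}\mid\xi_{\{1\}},\xi_{\{2\}}],\qquad U=\mathbb E[\rho_{\{1,2\}}X_{12}\mid\xi_{\{1\}},\xi_{\{2\}}],$$
which generate $p$ and $v$. By data processing, the cost is at least $\iint h(U,W)$. Conversely, suppose this integral is finite. Join a pair when its latent variable is at most $W$, and take $\rho=U/W$ on joined pairs and $\rho=(1-U)/(1-W)$ on the others. This tilt has cost $\iint h(U,W)$. ∎
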